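# Equilibrium-Set Stability of Differentially Passive Power Systems Without Algebraic Non-Singularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Yang, and Liu proved that input–output differential passivity (IODP) of every bus makes a compact equilibrium set of a power system asymptotically stable, provided that the system-wide algebraic Jacobian is nowhere singular. This paper removes that proviso and admits locally Lipschitz models. Classical solutions can end at a singular point, so we continue them by limits of trajectories with vanishing passive parasitics. These generalized solutions exist for all time near a compact equilibrium set, and the set is asymptotically stable for all of them. For real-analytic or, more generally, o-minimal output and storage functions, stability also holds for every continuous solution. For input-affine or Krasovskii-type buses on regions that are convex in the input, generalized solutions yield ordinary ones. We also obtain regions of attraction and, under global IODP and growth conditions, global stability. Two examples show that ordinary solutions need not exist, and that stability fails if arbitrary jumps of the algebraic variables are allowed.

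**Note to Practitioners.** The IODP certificate is checked device by device, but its justification has relied on a determinant that involves the whole grid. This determinant can vanish at a resonance, when limiters saturate, or when line dynamics are modeled. We show that it need not be checked, if singular points are resolved by small passive parasitics. We also give a local damping circuit that restores unique continuous trajectories without moving any equilibrium.

## I. INTRODUCTION

Structure-preserving models describe a power system by differential-algebraic equations (DAEs). Their stability theory usually assumes that the algebraic equations have an invertible Jacobian. Where this fails, a trajectory may reach an impasse point and cease to exist, an event associated with voltage collapse [10], [11]. The assumption is awkward for decentralized analysis, because the Jacobian depends on all devices and lines at once. This raises a question: can bus-level conditions guarantee stability without it?

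Yang, Yang, and Liu [1, Theorem 5] derive equilibrium-set stability from IODP of the individual buses. Their approach builds on augmented synchronization [3] and is related to δ-passivity [4], [5] and Krasovskii passivity [6]. Yang *et al.* [2] treat general quadratic supply rates and regions of attraction. Both [1] and [2] assume non-singularity throughout the closure of the certified region, and both expressly leave the singular case aside. Recent port-shaping and multiplier methods [7]–[9] pursue a different aim: they enlarge the class of devices that can be certified about a given equilibrium.

Singular circuits have been studied in two main ways. Sastry and Desoer [12] define their motion through vanishing parasitics, an idea that we adopt. Monotone operator theory [13]–[15] gives well-posedness when pairs of trajectories obey an incremental passivity inequality. The Krasovskii test of [1] yields such an inequality on convex regions, but general IODP does not. IODP constrains only the time derivatives along one trajectory, and at a singular point these derivatives may not exist.

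The contributions of this paper are the following.

- **Stability without non-singularity.** The conclusions of [1, Theorem 5] follow from IODP and compactness of the equilibrium set, for classical solutions and for all vanishing-parasitic limits (Theorem 8). Near the set, such limits exist for all time. No rank or index condition is imposed.
- **Dissipation without derivatives.** For o-minimal output and storage functions, the storage decreases along every continuous solution, even if its algebraic variables are nowhere differentiable (Proposition 4).
- **Regional and global conclusions.** A compact, connected, relatively open part of a storage sublevel set contains a nonempty connected equilibrium set that attracts all of it. Global IODP and growth conditions give global stability of a nonempty bounded equilibrium set (Corollary 9). Stability persists when dissipative line dynamics are restored (Corollary 10).
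- **Regularizing control.** On compact certified sets, an arbitrarily weak local controller gives unique continuous solutions that follow slowly varying injections (Theorem 11).

Three proof ideas come from earlier work. Stratification is used in [16] to prove chain rules along absolutely continuous curves, whereas our curves are only continuous. Deforming a connected set to obtain global attraction is in the spirit of Hartman and Olech [17]. The convergence test in Theorem 8(4) adapts the arc-length method of Bhat and Bernstein [18].

Section II gives the model and solution concepts. Section III derives local consequences of IODP, and Section IV proves the stability theorem. Section V presents the controller, Section VI gives examples, and Section VII concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, $\operatorname{co}$ is the convex hull, and $j=\sqrt{-1}$. A class-$\mathcal K$ function is continuous and strictly increasing on $[0,\infty)$ and vanishes at zero.

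## II. Problem Formulation

This section describes the system and specifies what a solution means at singular points.

### A. Power System Model

As in [1], the dynamic buses $\mathcal V_1\ne\emptyset$ and static buses $\mathcal V_2$ obey

$$\dot x_i=f_i(x_i,u_i),\quad y_i=h_i(x_i,u_i)\quad(i\in\mathcal V_1),\qquad y_i=h_i(u_i)\quad(i\in\mathcal V_2). \tag{1}$$

The pair $(u_i,y_i)\in\mathbb R^2\times\mathbb R^2$ is either $(V_i,-I_i)$ or $(-I_i,V_i)$. We require $f_i$ and $h_i$ only to be locally Lipschitz. Stack the variables as $x\in\mathbb R^n$ and $u,y\in\mathbb R^m$, and put $z=(x,u)$.

The network is given by matrices $\boldsymbol E,\boldsymbol F\in\mathbb R^{m\times m}$ and is passive:

$$\boldsymbol Eu+\boldsymbol Fy=0\quad\Longrightarrow\quad u^{\mathrm T}y\le0. \tag{2}$$

The network of [1] is the case $\boldsymbol E=\boldsymbol I$. A subspace on which $u^{\mathrm T}y\le0$ has dimension at most $m$, so $[\boldsymbol E\ \ \boldsymbol F]$ has full row rank. The interconnected system is

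$$\dot x=f(z),\qquad 0=g(z):=\boldsymbol Eu+\boldsymbol Fh(z). \tag{3}$$

Each bus is considered on an open set $\mathcal D_i$. Let $\mathcal D$ be their product, and define

$$\mathcal D_G=\{z\in\mathcal D:g(z)=0\},\qquad \mathscr E=\{z\in\mathcal D_G:f(z)=0\}.$$

### B. Solution Concepts

**Definition 1.** An *ordinary solution* consists of a locally absolutely continuous $x$ and a measurable $u$ such that $z(t)\in\mathcal D_G$ and $\dot x=f(z)$ almost everywhere. It is a *continuous solution* if $z$ is a continuous curve in $\mathcal D_G$.

**Definition 2.** A *generalized solution* on $[0,T^*)$ from $z_0\in\mathcal D_G$ consists of a curve $x$ and a measurable family of probability measures $\nu_t$ on $\mathbb R^m$, obtained as follows. There are curves $z_k=(x_k,u_k)$ with $z_k(0)\to z_0$ such that, on every $[0,T]$ with $T<T^*$:

1. For large $k$, the $z_k$ are Lipschitz, lie in a common compact subset of $\mathcal D$, and satisfy $\dot x_k=f(z_k)$.
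2. With $y_k=h(z_k)$,
$$\sup_{t\le T}\|g(z_k(t))\|\to0,\qquad \sup_{0\le t_1\le t_2\le T}\int_{t_1}^{t_2}\dot u_k^{\mathrm T}\dot y_k\,dt\to0. \tag{4}$$
3. $x_k\to x$ uniformly, and $\int_0^T\phi(t,u_k)\,dt\to\int_0^T\!\int\phi(t,u)\,d\nu_t(u)\,dt$ for every continuous $\phi$.

We write $Z(t)=\{x(t)\}\times\operatorname{supp}\nu_t$. For a continuous solution, $\nu_t$ is the point mass at $u(t)$. Statements about $Z(t)$ are understood outside a null set of times.

**Remark 1.** In Definition 2 the buses obey their exact equations, while their environment approaches the ideal network and is differentially passive up to a vanishing error. No storage function enters the definition. The Young measure $\nu_t$ records any fast oscillation that survives the limit. Every uniformly bounded sequence $u_k$ has a subsequence that converges in this sense [19]. By (2), every locally Lipschitz solution of (3) in $\mathcal D$ is a generalized solution.

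### C. Problem Statement

Theorem 5 of [1] concerns $C^1$ buses that are IODP. It assumes that $\mathscr E$ is nonempty and bounded, and that

$$\det(\partial g/\partial u)\ne0\quad\text{on }\overline{\mathcal D}. \tag{5}$$

It concludes that $\mathscr E$ and each of its isolated points are asymptotically stable. Our aim is to obtain these conclusions, together with existence of solutions, without (5).

**Remark 2.** The proof in [1] places a closed neighborhood of $\mathscr E$ inside $\mathcal D_G$, so it uses compactness of $\mathscr E$. We read its assumption in that way. Boundedness alone is insufficient, as shown by $\dot x=\max(x,0)^2$, $y=0$, $g=u$, and $\mathcal D=(-1,0)\times\mathbb R^2$.

## III. IODP and Its Local Consequences

This section extends IODP to Lipschitz models and studies the algebraic equations. All buses are assumed to be IODP.

### A. IODP for Lipschitz Buses

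**Definition 3.** A dynamic bus is *IODP on $\mathcal D_i$* if there are a locally Lipschitz $S_i$ and class-$\mathcal K$ functions $\alpha_i,\beta_i,\gamma_i$ with the following properties. First, $\alpha_i(\|f_i\|)\le S_i\le\beta_i(\|f_i\|)$ on $\mathcal D_i$. Second, wherever $(S_i,h_i)$ is differentiable in $\mathcal D_i$, and for all $v\in\mathbb R^2$,

$$\frac{\partial S_i}{\partial x_i}f_i+\frac{\partial S_i}{\partial u_i}v\le v^{\mathrm T}\Big(\frac{\partial h_i}{\partial x_i}f_i+\frac{\partial h_i}{\partial u_i}v\Big)-\gamma_i(\|f_i\|). \tag{6}$$

A static bus is IODP on $\mathcal D_i$ if $v^{\mathrm T}(\partial h_i/\partial u_i)v\ge0$ for all $v$ wherever the derivative exists.

For $C^1$ data this is $\mathrm{IODP}(0,0;\mathcal D_i)$ of [1]. Put $S=\sum_{i\in\mathcal V_1}S_i$ and $N_1=|\mathcal V_1|$. As in [1, Lemma 4], the bounds can be aggregated:

$$\alpha(r)=\min_i\alpha_i(r/\sqrt{N_1}),\qquad \gamma(r)=\min_i\gamma_i(r/\sqrt{N_1}),\qquad \beta=\sum_i\beta_i.$$

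Enlarge $\beta$ on $[1,\infty)$ if necessary to make it unbounded, and set $\kappa=\gamma\circ\beta^{-1}$. Then

$$\alpha(\|f\|)\le S\le\beta(\|f\|),\qquad \sum_i\gamma_i(\|f_i\|)\ge\kappa(S). \tag{7}$$

**Lemma 1.**

1. Suppose that a curve passes through $z\in\mathcal D$ with velocity $(f(z),v)$, and that $S$ and $h$ have derivatives $\lambda$ and $\eta$ along it at that point. Then
$$\lambda\le v^{\mathrm T}\eta-\kappa(S(z)). \tag{8}$$
2. On every segment in $\mathcal D_i$ with $x_i$ fixed, $h_i$ is monotone in $u_i$, meaning $\Delta u_i^{\mathrm T}\Delta h_i\ge0$.

*Proof.* Let $\Phi=(S,h)$. Summing the bus inequalities gives (8), with $(\lambda,\eta)=D\Phi(z)(f(z),v)$, wherever $\Phi$ is differentiable. This inequality is affine in $D\Phi$, and $f$ and $S$ are continuous. It therefore holds for every matrix in Clarke's generalized Jacobian $\partial\Phi(z)$, the convex hull of the limits of nearby Jacobians.

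The map $\partial\Phi$ is upper semicontinuous with compact convex values, and

$$\Phi(z')-\Phi(z)\in\operatorname{co}\partial\Phi([z,z'])\,(z'-z)$$

[20, Propositions 2.6.2 and 2.6.5]. Hence the derivatives in 1) satisfy $(\lambda,\eta)=\boldsymbol J(f(z),v)$ for some $\boldsymbol J\in\partial\Phi(z)$, which proves 1).

Apply the same reasoning to one bus and let $\|v\|\to\infty$. In each generalized Jacobian, the block corresponding to $\partial h_i/\partial u_i$ has positive semidefinite symmetric part. The mean value inclusion gives 2). ∎

### B. Structure of the Algebraic Equations

Add a small conductance to each voltage-input port and a small series resistance to each current-input port, biased to have no effect at $t=0$. The system becomes

$$\dot x=f(z),\qquad g(z)+\epsilon\boldsymbol F(u-u(0))=g(z(0)). \tag{9}$$

**Lemma 2.** For every $\epsilon>0$, the map $\Theta_\epsilon(z)=(x,g(z)+\epsilon\boldsymbol Fu)$ is locally a bi-Lipschitz homeomorphism onto an open set. System (9) defines a continuous local flow $\varphi^\epsilon_t$ on $\mathcal D$ that fixes $\mathscr E$. Its orbits are locally Lipschitz and satisfy, almost everywhere,

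$$\dot u^{\mathrm T}\dot y\le0,\qquad \dot S\le-\kappa(S).$$

*Proof.* Take two points in a small product of balls in $\mathcal D$, and let $e$ be the difference of the second components of their images. By full row rank, $(\Delta u,\Delta h+\epsilon\Delta u)$ is within $C\|e\|$ of the kernel of $[\boldsymbol E\ \ \boldsymbol F]$. Its norm is at most $C\|\Delta z\|$. Thus (2) gives

$$\Delta u^{\mathrm T}\Delta h+\epsilon\|\Delta u\|^2\le C'\|e\|\,\|\Delta z\|.$$

Lemma 1(2) gives $\Delta u^{\mathrm T}\Delta h\ge-C'\|\Delta x\|\|\Delta z\|$. It follows that $\|\Delta z\|\le C_\epsilon(\|\Delta x\|+\|e\|)$. The image is open by invariance of domain.

In the coordinates $\Theta_\epsilon$, system (9) is a Lipschitz differential equation, so it defines a local flow. Differentiating the constraint and using (2) gives $\dot u^{\mathrm T}(\dot y+\epsilon\dot u)\le0$. Now apply (8). ∎

The next result describes the fibers $U(x)=\{u:(x,u)\in\mathcal D_G\}$. Its first part uses Minty's argument [13].

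**Proposition 3.** Suppose that each $\mathcal D_i$ is convex in $u_i$ for fixed $x_i$. Then $U(x)$ is convex. Moreover, $f(x,\cdot)$ is affine on $U(x)$ if each dynamic bus has at least one of these properties:

- (a) $f_i$ is affine in $u_i$.
- (b) $h_i$ is strictly monotone in $u_i$.
- (c) $f_i,h_i$ are $C^1$ and pass the Krasovskii test of [1, Proposition 1] with zero indices. That is, for some $\boldsymbol P_i\succ0$ and $\epsilon_i>0$, throughout $\mathcal D_i$ and for all $\xi,v$,

$$2\xi^{\mathrm T}\boldsymbol P_i\Big(\frac{\partial f_i}{\partial x_i}\xi+\frac{\partial f_i}{\partial u_i}v\Big)+\epsilon_i\|\xi\|^2\le v^{\mathrm T}\Big(\frac{\partial h_i}{\partial x_i}\xi+\frac{\partial h_i}{\partial u_i}v\Big). \tag{10}$$

*Proof.* Let $u^0,u^1\in U(x)$ have outputs $y^0,y^1$, and let $(u^\theta,y^\theta)$ be their linear interpolation. Each $\Delta u_i^{\mathrm T}\Delta y_i$ is nonnegative, and their sum is nonpositive by (2). Hence all of them vanish.

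For $(x,u)\in\mathcal D$, average the inequalities $(u-u^k)^{\mathrm T}(h(x,u)-y^k)\ge0$, $k=0,1$, with weights $1-\theta$ and $\theta$. Since $\Delta u^{\mathrm T}\Delta y=0$, the result is

$$(u-u^\theta)^{\mathrm T}(h(x,u)-y^\theta)\ge0.$$

Letting $u$ approach $u^\theta$ from every direction gives $h(x,u^\theta)=y^\theta$. Thus $u^\theta\in U(x)$.

It remains to show that each $f_i$ is affine on this segment. This is immediate in case (a), and in case (b) we have $\Delta u_i=0$. In case (c), put $v=\Delta u_i$. Along the segment, $v^{\mathrm T}(\partial h_i/\partial u_i)v=0$. Replacing $v$ by its real multiples in (10) therefore forces

$$2\boldsymbol P_i\frac{\partial f_i}{\partial u_i}v=\Big(\frac{\partial h_i}{\partial x_i}\Big)^{\mathrm T}v. \tag{11}$$

The function $x_i'\mapsto v^{\mathrm T}\big(h_i(x_i',u_i^\theta)-h_i(x_i',u_i^0)\big)$ is nonnegative near $x_i$ and vanishes at $x_i$. Its gradient there is zero, so the right side of (11) does not depend on $\theta$. Hence $f_i$ has constant derivative along the segment. ∎

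### C. Dissipation Along Continuous Solutions

Without (5), a continuous solution need not have a differentiable $u$, so (6) cannot simply be integrated. We overcome this for a broad class of models.

**Definition 4.** The model is *tame* if, near each point of $\mathcal D$, the map $(S,h)$ is definable in an o-minimal expansion of the real field.

This covers real-analytic functions, semialgebraic functions, and their finite maxima and minima [22]. Nothing further is required of $f$.

We use the $C^1$ cell decomposition theorem [21, Chapter 7]: every definable set is a finite disjoint union of $C^1$ cells. A cell in $\mathbb R$ is a point or an open interval. A cell in $\mathbb R^{k+1}$ lies over a cell in $\mathbb R^k$. It is either the graph of a $C^1$ function or the open band between two such functions, which may be $\pm\infty$. In particular, cells are embedded $C^1$ manifolds, and projection onto the leading coordinates is a submersion onto a cell.

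**Proposition 4.** Let $z$ be a continuous solution. If $u$ is locally absolutely continuous, or if the model is tame, then

$$\psi(t)=S(z(t))+\int_0^t\kappa(S(z(\tau)))\,d\tau$$

is nonincreasing.

*Proof.* In the first case, $\psi$ is locally absolutely continuous, and (2) and (8) give $\dot\psi\le0$ almost everywhere.

In the tame case the claim is local in time, so we work in a ball $B$ on which $(S,h)$ is definable. Decompose

$$\Gamma=\{(x,S(z),u,h(z)):z\in\mathcal D_G\cap B\}$$

into cells, with the coordinates in this order. Fix a cell $C$. Let $C'\subset\mathbb R^{n+1}$ and $X\subset\mathbb R^n$ be its projections, and let $T_C$ be the set of times at which the solution, lifted to $\Gamma$, lies in $C$.

A subset of $\mathbb R$ has only countably many points that are isolated from the right. Take any other $t\in T_C$, and choose $t_k\downarrow t$ in $T_C$. The curve $x$ is $C^1$ and $x(t_k)\in X$, so $f=f(z(t))$ is tangent to $X$.

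Let $(f,\lambda)$ be any tangent vector of $C'$ above $f$ at the current point. It lifts to a tangent vector $(f,\lambda,v,\eta)$ of $C$, which is the velocity of a $C^1$ curve in $C$. The network equation holds along that curve, so $\boldsymbol Ev+\boldsymbol F\eta=0$. By (2) and (8),

$$\lambda\le-\kappa(S(z(t))). \tag{12}$$

If $C'$ were a band over $X$, every real $\lambda$ would be possible, contradicting (12). Thus $C'$ is the graph of a $C^1$ function $\sigma$ on $X$. Consequently

$$\frac{S(z(t_k))-S(z(t))}{t_k-t}=\frac{\sigma(x(t_k))-\sigma(x(t))}{t_k-t}\longrightarrow d\sigma(f)\le-\kappa(S(z(t))).$$

There are finitely many cells. Hence the lower right Dini derivative satisfies $D_+\psi\le0$ outside a countable set.

Suppose that $\psi(t_1)<\psi(t_2)$ for some $t_1<t_2$. For small $\delta>0$, the continuous function $\psi(t)-\delta t$ is also larger at $t_2$ than at $t_1$. At the last time in $[t_1,t_2]$ at which it takes a given intermediate value, $D_+\psi\ge\delta$. There are uncountably many such times, a contradiction. ∎

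## IV. Equilibrium-Set Stability Without Non-Singularity

This section passes from the local results to the interconnected system.

### A. Decentralized Conditions and Certified Sets

**Condition 1.** Every bus is IODP on $\mathcal D_i$.

**Condition 2.** Every $\mathcal D_i$ is convex in $u_i$, and every dynamic bus has property (a), (b), or (c) of Proposition 3.

Condition 1 is assumed from now on. Condition 2 is needed only to obtain ordinary solutions.

We call a solution *admissible* if it is a generalized solution or a continuous solution covered by Proposition 4. It is *complete* if it is defined on $[0,\infty)$. It *converges to* a set $A$ if $\sup_{z\in Z(t)}\operatorname{dist}(z,A)\to0$.

**Definition 5.** A compact set $\mathscr E_0\subset\mathscr E$ is *asymptotically stable* if, for every $r>0$, the following hold for all $z_0\in\mathcal D_G$ sufficiently close to $\mathscr E_0$:

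- A complete generalized solution from $z_0$ exists.
- Every admissible solution from $z_0$ has $Z(t)$ within distance $r$ of $\mathscr E_0$.
- Every complete admissible solution from $z_0$ converges to $\mathscr E_0$.

For $c>0$, let $L_c=\{z\in\mathcal D_G:S(z)\le c\}$.

**Definition 6.** A *trap of level $c$* is a nonempty, relatively open subset $\Omega$ of $L_c$ such that $f$ is bounded on $\Omega$ and $\Omega\cap\{\|x\|\le R\}$ is compact for every $R$. It is *linked* if any two of its points lie in a compact connected subset of $\Omega$.

Every nonempty compact, relatively open subset of $L_c$ is a trap, and it is linked if it is connected.

### B. From IODP to Stability

**Lemma 5.** For each admissible solution from $z_0$ there is a nonincreasing function $s$, with $s(0)=S(z_0)$, such that for almost every $t$,

$$Z(t)\subset\mathcal D_G,\qquad S=s(t)\text{ on }Z(t),\qquad \dot x=\int f(x,u)\,d\nu_t,\qquad \dot s\le-\kappa(s).$$

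If the solution is complete, then $s(t)\to0$.

*Proof.* For continuous solutions, the displayed properties follow from Proposition 4. For a generalized solution, put $s_k=S(z_k)$. By (4) and (8),

$$s_k(t_2)+\int_{t_1}^{t_2}\kappa(s_k)\,dt\le s_k(t_1)+o(1), \tag{13}$$

uniformly for $t_1\le t_2\le T$. Thus $s_k$ differs by $o(1)$ from its running minimum. Helly's selection theorem gives a subsequence converging pointwise to a nonincreasing $s$. Passing to the limit in (13) gives $\dot s\le-\kappa(s)$.

Now use Definition 2(3). Testing with the distance to the common compact set shows that $Z(t)$ lies in that set. Testing with $\|g\|$ and $f$, multiplied by continuous functions of time, gives the constraint and the equation for $x$. Testing with $S$ and $S^2$ gives $\int S\,d\nu_t=s(t)$ and $\int S^2\,d\nu_t=s(t)^2$. Hence $S=s(t)$ on $Z(t)$.

In either case $t\,\kappa(s(t))\le s(0)$, which proves the last claim. ∎

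The following confinement estimate takes the place of (5).

**Lemma 6.** Let $\Omega$ be a trap of level $c$, let $K\subset\Omega$ be compact and nonempty, and let $T>0$. There are $\delta>0$ and a compact $\mathcal N\subset\mathcal D$, with $\mathcal N\cap L_c\subset\Omega$, such that:

1. Suppose that a continuous curve in $\mathcal D$ satisfies $\dot x=f(z)$ and starts within $\delta$ of $K$. If $\|g\|\le\delta$ and $S\le c+\delta$ whenever $t\le T$ and $z(t)\in\mathcal N$, then the curve stays in $\mathcal N$ for $t\le T$.
2. For all small $\epsilon$, the flow $\varphi^\epsilon$ is defined on $[0,T]\times K$, stays in $\mathcal N$, and satisfies $\|g\|\le\epsilon\|\boldsymbol F\|\operatorname{diam}\mathcal N$.

*Proof.* Write $\Omega=O\cap L_c$ with $O\subset\mathcal D$ open. Put

$$M=1+\sup_\Omega\|f\|,\qquad R=2+MT+\max_K\|x\|,\qquad \Omega^R=\Omega\cap\{\|x\|\le R\}.$$

For small $r>0$, the compact set

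$$\mathcal N=\{z:\|x\|\le R,\ \operatorname{dist}(z,\Omega^R)\le r\}$$

lies in $O$, and $\|f\|\le M$ on it. Its compact subset $\mathcal B$, where the distance equals $r$, misses $L_c$. We can therefore choose $\delta<\min(r,1)$ with $\max(\|g\|,S-c)>\delta$ on $\mathcal B$.

A curve as in 1) cannot touch $\mathcal B$. The speed bound also keeps $\|x\|<R$ up to time $T$. This proves 1).

By (9), an orbit from $K$ obeys the stated bound on $g$ while it is in $\mathcal N$. It has $S\le c$ by Lemma 2. For small $\epsilon$, part 1) confines it to $\mathcal N$, so it exists up to time $T$. ∎

**Lemma 7.** Let $\mathscr E_0$ be a nonempty compact, relatively open subset of $\mathscr E$. For every small $r>0$ there is $a>0$ such that

$$\max(\|g(z)\|,S(z))>a\quad\text{when }\operatorname{dist}(z,\mathscr E_0)=r. \tag{14}$$

The set $\Omega_r=\{z\in L_a:\operatorname{dist}(z,\mathscr E_0)\le r\}$ is a compact trap, and $\mathscr E\cap\Omega_r=\mathscr E_0$. If $z_0\in L_a$ is joined to $\mathscr E_0$ by a compact connected subset of some trap, then $z_0\in\Omega_r$.

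*Proof.* For small $r$, the closed $r$-neighborhood of $\mathscr E_0$ lies in $\mathcal D$ and contains no other equilibria. By (7), $g$ and $S$ vanish together only on $\mathscr E$. Compactness gives (14), and the claims about $\Omega_r$ follow.

Let $K$ be a compact connected subset of a trap of level $c$, containing $z_0$ and a point $z^*\in\mathscr E_0$. Take $T=c/\kappa(a)$. By Lemmas 2 and 6, for small $\epsilon$ both $S\le a$ and $\|g\|\le a$ hold on

$$\varphi_T^\epsilon(K)\ \cup\ \{\varphi_t^\epsilon(z_0):0\le t\le T\}.$$

This set is connected and contains $z_0$ and the fixed point $z^*$. By (14), it has no point at distance $r$ from $\mathscr E_0$. Hence $z_0\in\Omega_r$. ∎

We can now state the main result.

**Theorem 8.** Let system (3) satisfy (2) and Condition 1. No assumption is made on $\partial g/\partial u$.

1. Every nonempty compact, relatively open subset of $\mathscr E$ is asymptotically stable. This applies to each isolated equilibrium, and to $\mathscr E$ itself when it is nonempty and compact.
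2. Let $\Omega$ be a trap. From each point of $\Omega$ there is a complete generalized solution. Every locally Lipschitz solution from $\Omega$ on a bounded interval extends to one. All admissible solutions from $\Omega$ remain in $\Omega$.
3. Let $\Omega$ be a linked trap. Suppose that $\Omega$ is compact, or that $\mathscr E\cap\Omega$ has a bounded connected component. Then $\mathscr E\cap\Omega$ is nonempty, compact, connected, and asymptotically stable. Every complete admissible solution from $\Omega$ converges to it.
4. Let $\Omega$ be a trap of level $c<\sup\alpha$, and suppose that
$$\Lambda(c):=\int_0^c\frac{\alpha^{-1}(\sigma)}{\kappa(\sigma)}\,d\sigma<\infty. \tag{15}$$
Then $\mathscr E\cap\Omega\neq\emptyset$. Along every complete admissible solution from $\Omega$, $x(t)$ tends to the state of an equilibrium. Every equilibrium in $\Omega$, isolated or not, is Lyapunov stable with respect to $x$.
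5. Under Condition 2, each generalized solution gives an ordinary solution $(x,\bar u)$, where $\bar u(t)=\int u\,d\nu_t$. The stability and convergence statements in 1) and 3) also hold for these solutions.

*Proof.* We begin with 2), which the other parts use.

*2).* The approximating curves of a generalized solution eventually satisfy the hypotheses of Lemma 6(1), by (4) and (13). So does an admissible continuous solution, by Proposition 4. Lemma 5 then gives $Z(t)\subset\mathcal N\cap L_c\subset\Omega$.

For existence, take $z_k(t)=\varphi_t^{1/k}(z_0)$. Lemmas 2 and 6 give items 1) and 2) of Definition 2 on every bounded interval. The Arzelà–Ascoli theorem, compactness of Young measures, and a diagonal argument give item 3) along a subsequence.

To extend a locally Lipschitz solution on $[0,t^*)$, follow it up to times $t_k\uparrow t^*$ and then follow $\varphi^{1/k}$. The points $z(t_k)$ lie in a compact subset of $\Omega$, so the same argument applies.

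*1).* The trap $\Omega_r$ of Lemma 7 contains a neighborhood of $\mathscr E_0$ in $\mathcal D_G$. Part 2) gives existence and stability. The compact sets $\Omega_r\cap\{S\le\sigma\}$ decrease to $\mathscr E_0$ as $\sigma\downarrow0$. Since $s(t)\to0$, complete solutions converge to $\mathscr E_0$.

*3).* If $\Omega$ is compact, part 2) and Lemma 5 give $\min_\Omega S=0$. In both cases, therefore, the closed set $\mathscr E\cap\Omega$ has a compact component. By the Šura-Bura theorem, a compact component of a locally compact Hausdorff space lies in a compact open subset. Let $\mathscr E_0$ be such a subset of $\mathscr E\cap\Omega$. It is also relatively open in $\mathscr E$, because $\mathscr E\subset L_c$.

Since $\Omega$ is linked, Lemma 7 gives $\Omega\cap L_a\subset\Omega_r$. Hence $\mathscr E\cap\Omega=\mathscr E_0$. Every complete admissible solution from $\Omega$ eventually lies in $\Omega_r$, and it converges as in 1).

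If $\mathscr E_0$ split into two disjoint nonempty compact sets, the same argument would identify each of them with $\mathscr E\cap\Omega$. Thus $\mathscr E_0$ is connected.

*4).* By (7) and Lemma 5, $\|\dot x\|\le\alpha^{-1}(s)$. Where $s>0$, this is at most $-\Lambda'(s)\dot s$. Since $\Lambda\circ s$ is nonincreasing,

$$\int\|\dot x\|\,dt\le\Lambda(S(z_0)). \tag{16}$$

For a complete solution, $x(t)$ therefore converges, and $Z(t)$ stays in a compact subset of $\Omega$. All its limit points have $S=0$, so they are equilibria. Points of $\mathcal D_G$ near an equilibrium in $\Omega$ also lie in $\Omega$, and the right side of (16) tends to zero as they approach it. This proves stability with respect to $x$.

*5).* By Proposition 3, $\operatorname{co}Z(t)\subset\mathcal D_G$ and $f$ is affine on this set. Hence $g(x,\bar u)=0$ and $\dot x=f(x,\bar u)$ almost everywhere. Moreover,

$$S\le\beta\Big(\max_{Z(t)}\|f\|\Big)\quad\text{on }\operatorname{co}Z(t).$$

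Fix $r,a$ as in Lemma 7. Whenever $Z(t)$ is sufficiently close to $\mathscr E_0$, the right side is at most $a$. By (14), the connected set $\operatorname{co}Z(t)$ then lies within distance $r$ of $\mathscr E_0$. Stability and convergence therefore pass to $(x,\bar u)$. ∎

**Remark 3.** Under the hypotheses of [1], classical solutions are admissible. Those starting near $\mathscr E$ remain in a compact set on which (5) holds, so they are complete. Thus part 1) contains both statements of [1, Theorem 5]. Condition (15) holds whenever all $\alpha_i,\beta_i,\gamma_i$ are quadratic, as they are for Krasovskii storage functions.

### C. Global Stability and Dynamic Networks

**Corollary 9.** Suppose that all buses are globally IODP with unbounded $\alpha_i$. Let $\mu_i\ge0$ be such that $u^{\mathrm T}y\le-\sum_i\mu_i\|u_i\|^2$ on the network; the choice $\mu_i=0$ is always allowed. Assume that at each bus

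$$u_i^{\mathrm T}h_i+\mu_i\|u_i\|^2\to\infty\quad\text{as }\|u_i\|\to\infty, \tag{17}$$

uniformly for bounded $x_i$. If $\mathscr E$ has a bounded component, then $\mathscr E$ is compact, connected, and globally asymptotically stable. In particular, an isolated equilibrium is the only equilibrium.

*Proof.* Consider $\boldsymbol Eu+\boldsymbol F((1-\theta)h+\theta u)=0$ for $\theta\in[0,1]$. Its solutions satisfy

$$(1-\theta)\sum_i\big(u_i^{\mathrm T}h_i+\mu_i\|u_i\|^2\big)+\theta\sum_i(1+\mu_i)\|u_i\|^2\le0.$$

By (17), they are bounded uniformly in $\theta$ and in bounded $x$. The matrix $\boldsymbol E+\boldsymbol F$ is invertible by (2). Homotopy invariance of the Brouwer degree now gives $U(x)\ne\emptyset$ for every $x$.

The projection $\mathcal D_G\to\mathbb R^n$ is thus proper and onto, and its fibers are convex by Proposition 3. The preimage of a segment is therefore compact and connected. Every nonempty $L_c$ is a trap, and each compact subset of $\mathcal D_G$ lies in one of them.

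Choose $\mathscr E_0$ as in the proof of Theorem 8(3). Lemma 7 gives $L_a=\Omega_r$, and the remainder of that proof applies to every initial point. ∎

Next, suppose that the phasor network consists of series $RL$ branches and parallel $GC$ shunts with positive parameters. Their dynamics in the frame rotating at $\omega_0$ are

$$L\dot I=-(R+j\omega_0L)I+V,\qquad C\dot V=-(G+j\omega_0C)V+I. \tag{18}$$

**Corollary 10.** Under Condition 1, let $\mathscr E_0$ be a nonempty compact, relatively open set of equilibria of the phasor model. The corresponding equilibrium set of the model with network dynamics (18) is asymptotically stable.

*Proof.* Regard each element in (18) as a further dynamic bus, with its state as output. A branch with vector field $f_e$ satisfies (6) with storage $L\|f_e\|^2/2$ and dissipation $R\|f_e\|^2$. Shunts are analogous.

Kirchhoff's laws give a relation of the form (2), with $u^{\mathrm T}y=0$ by Tellegen's theorem. At equilibrium the element variables are linear functions of the bus voltages, so the two equilibrium sets are homeomorphic. Apply Theorem 8(1). ∎

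No time-scale separation is needed here. Moreover, (5) can fail at every point of this model. For example, at a zero-injection bus that meets only $RL$ branches, the current law contains no algebraic variable.

## V. Decentralized Regularizing Control

This section obtains unique continuous solutions by local control and allows the injections to vary.

Let $p(t)$ be an additive port source with values in a compact set $\mathcal P\subset\mathbb R^m$. Attach a resistive element with a washout filter to each port:

$$\dot x=f(z),\qquad \dot q=d:=u-q,\qquad g(z)+\boldsymbol F(p+\epsilon d)=0. \tag{19}$$

At a voltage-input port, this is a series $RC$ shunt. It leaves the equilibria unchanged because $d=0$ in steady state. For $c>0$, let $\widehat\Omega$ be a nonempty compact, relatively open subset of

$$\widehat L_c=\{(z,p)\in\mathcal D\times\mathcal P:g(z)+\boldsymbol Fp=0,\ S(z)\le c\}.$$

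Let $\widehat{\mathscr E}$ be the subset of $\widehat\Omega$ on which $f=0$.

**Theorem 11.** Under Condition 1, for every $\eta>0$ there are $\delta,T>0$ with the following property. Let $0<\epsilon\le\delta$, and let $p$ be $C^2$ with $\|\dot p\|,\|\ddot p\|\le\delta$. If $(z(0),p(0))\in\widehat\Omega$ and $q(0)=u(0)$, then (19) has a unique continuous solution on $[0,\infty)$, and

$$\operatorname{dist}\big((z(t),p(t)),\widehat{\mathscr E}\big)\le\eta\qquad(t\ge T).$$

If $p$ is constant, $z(t)$ converges to the equilibrium set for that $p$.

*Proof.* Locally, $z=\Theta_\epsilon^{-1}(x,\boldsymbol F(\epsilon q-p))$. By Lemma 2, system (19) is thus a Lipschitz differential equation in $(x,q)$.

Choose a small closed $r$-neighborhood $\mathcal N$ of $\widehat\Omega$ in $\mathcal D\times\mathcal P$ that is compact and meets $\widehat L_c$ only in $\widehat\Omega$. Where the distance to $\widehat\Omega$ equals $r$, the quantity $\max(\|g+\boldsymbol Fp\|,S-c)$ is at least some $m_0>0$. By compactness, choose $b\in(0,c/2)$ so that all points of $\mathcal N$ with $S\le3b$ and $\|g+\boldsymbol Fp\|\le b$ are within $\eta$ of $\widehat{\mathscr E}$.

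While the solution stays in $\mathcal N$, we have $\|d\|\le\operatorname{diam}\mathcal N$, since $q$ is an average of past values of $u$. Define

$$W=S+\tfrac\epsilon2\|d\|^2+u^{\mathrm T}\dot p.$$

Passivity gives $\dot u^{\mathrm T}(\dot y+\dot p+\epsilon\dot d)\le0$. Using $\dot u=\dot d+d$ and (8), we obtain

$$\dot W\le-\kappa(S)-\epsilon\|\dot d\|^2+u^{\mathrm T}\ddot p. \tag{20}$$

The quantities $|W-S|$, $|u^{\mathrm T}\ddot p|$, and $\|g+\boldsymbol Fp\|$ are at most $C\delta$, where $C$ depends only on $\mathcal N$ and $\boldsymbol F$. Choose $\delta$ with $C\delta<\min(b,\kappa(b)/2,m_0/2)$.

Then $\dot W\le-\kappa(b)/2$ whenever $W\ge2b$. In particular, $S\le c+2C\delta$, so the solution never leaves $\mathcal N$ and is complete. For $t\ge T:=2(c+b)/\kappa(b)$, we have $W\le2b$ and $S\le3b$. This proves the tracking bound.

For constant $p$, (20) shows that $W$ converges and that $\kappa(S)$ and $\|\dot d\|^2$ are integrable. For every $\tau>0$,

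$$\|q(t+\tau)-q(t)-\tau d(t)\|\le\tau^{3/2}\|\dot d\|_{L^2(t,\infty)}\longrightarrow0\qquad(t\to\infty).$$

Since $q$ is bounded and $\tau$ is arbitrary, $d\to0$. Hence $S$ converges, and integrability of $\kappa(S)$ forces its limit to be zero. Every limit point of $z$ is therefore an equilibrium for $p$. ∎

The constants $\delta$ and $T$ do not depend on $\epsilon$, so the tracking guarantee does not deteriorate as the controller is made weaker.

## VI. Case Studies

This section shows why the solution class and hypothesis (15) are needed. We identify $\mathbb R^2$ with $\mathbb C$ and write $v\cdot w=\operatorname{Re}(\bar vw)$. The first two examples use one bus connected to a lossless reactance, so that $g=u+jy$.

### A. Passage Through a Resonance

Take states $\zeta,w\in\mathbb C$, put $b=\operatorname{Re}\zeta$, and consider

$$\dot\zeta=(j-1)\zeta,\qquad \dot w=u-w-j\dot b\,u,\qquad y=w+j(1+b)u$$

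on $\mathcal D=\{|u|<1\}$. Here $\dot b=\operatorname{Re}((j-1)\zeta)$, so $|\dot b|\le\sqrt2|\zeta|$.

Let $S=\frac12|u-w|^2+|\zeta|^2$. Then $\frac16\|f\|^2\le S\le\frac32\|f\|^2$. Since $\dot u\cdot\dot y=\dot u\cdot(u-w)$,

$$\dot S-\dot u\cdot\dot y\le-|u-w|^2+\sqrt2\,|u-w||\zeta|-2|\zeta|^2\le-S.$$

Conditions 1 and 2 hold, and $\mathscr E=\{0\}$.

The constraint is $w=-jbu$. Wherever $b\ne0$, it gives

$$\dot u=(j/b-1)u. \tag{21}$$

Start with $\zeta(0)=b_0>0$ and $u(0)\ne0$, both arbitrarily small. Then $b=b_0e^{-t}\cos t$. As $t\uparrow\pi/2$, the phase of $u$ diverges while its modulus tends to a positive number. No continuous continuation exists. Theorem 8 nevertheless continues this trajectory as an ordinary solution that converges to zero.

Not every ordinary solution converges. On each interval between successive zeros of $b$, choose a solution of (21) whose modulus tends to $1/2$ at the left endpoint. The function $w=-jbu$ is continuous and has bounded derivative, so this gives an ordinary solution. Its input returns to modulus $1/2$ infinitely often. Theorem 8(1) is therefore false for the class of all ordinary solutions.

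### B. Nonexistence of Ordinary Solutions

Take states $a\in\mathbb R$ and $\xi,w\in\mathbb C$. Put $e=u-w$, and consider

$$\dot a=-a,\qquad \dot\xi=jae-\xi,\qquad \dot w=a\xi+4(|e|^2-1)e,\qquad y=w+ju$$

on $\mathcal D=\{|a|<1,\ |\xi|<1,\ \frac12<|e|<2\}$. Let

$$S=5a^2+|\xi|^2+a\,\xi\cdot e+(|e|^2-1)^2.$$

Its gradient with respect to $e$ is $\dot w$. Hence

$$\dot S-\dot u\cdot\dot y=-10a^2-2|\xi|^2+2a\,\xi\cdot((j-1)e)-|\dot w|^2\le-2a^2-|\xi|^2-|\dot w|^2.$$

On $\mathcal D$, each of $S$, $\|f\|^2$, and $2a^2+|\xi|^2+|\dot w|^2$ lies between positive multiples of $a^2+|\xi|^2+(|e|^2-1)^2$. Thus Condition 1 holds. The constraint is $w=0$, and $\mathscr E$ is the circle $\{x=0,\ |u|=1\}$.

Start with $a\ne0$ and $\xi=w=0$. An ordinary solution would have $\dot w=0$ almost everywhere. Taking the inner product with $ju$ gives $a\,\xi\cdot(ju)=0$, so $\frac{d}{dt}|\xi|^2=-2|\xi|^2$. Therefore $\xi\equiv0$, which forces $au=0$. This is impossible in $\mathcal D$.

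Thus there are initial points arbitrarily close to $\mathscr E$ with no ordinary solution in $\mathcal D$. Condition 2 cannot simply be dropped from Theorem 8(5), even for polynomial models.

### C. Drift Along the Equilibrium Set

Consider $\dot x_1=-x_1^3$, $\dot x_2=x_1^2$, $y=0$, and $g=u$ on $|x_1|<1$. Condition 1 holds with

$$S=x_1^2,\qquad \alpha(r)=r/\sqrt2,\qquad \beta(r)=r,\qquad \gamma(r)=r^2.$$

The set $L_{1/2}$ is a trap, and the integral (15) diverges only logarithmically. If $x_1(0)\neq0$, then

$$x_2(t)=x_2(0)+\tfrac12\ln\big(1+2x_1(0)^2t\big)\to\infty.$$

Every equilibrium is unstable, so (15) cannot be omitted from Theorem 8(4).

## VII. Conclusion

Bus-level IODP guarantees asymptotic stability of a compact equilibrium set without algebraic non-singularity, when solutions are continued through vanishing passive parasitics. For tame models the guarantee also covers every continuous solution, and Condition 2 provides ordinary solutions. We do not claim that generalized solutions are unique. Whether Proposition 4 holds for all continuous solutions of models that are not tame remains open.

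## References

[1] P. Yang, L. Yang, and F. Liu, "Decentralized and equilibrium-set-oriented stability analysis and control for power systems," arXiv:2609.00497, 2026.

[2] P. Yang, X. Peng, X. Ru, H. Geng, and F. Liu, "Compositional and equilibrium-free stability certification for power systems—Part I: Theory," arXiv:2506.11406.

[3] P. Yang, F. Liu, T. Liu, and D. J. Hill, "Augmented synchronization of power systems," *IEEE Trans. Autom. Control*, 2024.

[4] M. J. Fox and J. S. Shamma, "Population games, stable games, and passivity," *Games*, 2013.

[5] K. S. Schweidel and M. Arcak, "Compositional analysis of interconnected systems using delta dissipativity," *IEEE Control Syst. Lett.*, 2022.

[6] Y. Kawano, K. C. Kosaraju, and J. M. A. Scherpen, "Krasovskii and shifted passivity-based control," *IEEE Trans. Autom. Control*, 2021.

[7] X. Ru, X. Peng, J. Chen, and F. Liu, "Port-shaping dissipativity for compositional stability analysis of heterogeneous power systems," arXiv:2611.15240, 2026.

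[8] L. Hallinan and I. Lestas, "Decentralised plug-and-play stability conditions for AC grids—Part I," arXiv:2609.07315, 2026.

[9] P. Vorobev, A. Gorbunov, Y. Chen, J. Bialek, and B. Chaudhuri, "Plug-and-play stability certificates compliant with black-box models of devices," arXiv:2609.26510, 2026.

[10] L. O. Chua and A.-C. Deng, "Impasse points. Part I: Numerical aspects," *Int. J. Circuit Theory Appl.*, 1989.

[11] I. A. Hiskens and D. J. Hill, "Energy functions, transient stability and voltage behaviour in power systems with nonlinear loads," *IEEE Trans. Power Syst.*, 1989.

[12] S. S. Sastry and C. A. Desoer, "Jump behavior of circuits and systems," *IEEE Trans. Circuits Syst.*, 1981.

[13] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, 1962.

[14] M. K. Camlibel and J. M. Schumacher, "Linear passive systems and maximal monotone mappings," *Math. Program.*, 2016.

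[15] B. Brogliato and A. Tanwani, "Dynamical systems coupled with monotone set-valued operators: Formalisms, applications, well-posedness, and stability," *SIAM Rev.*, 2020.

[16] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," *Found. Comput. Math.*, 2020.

[17] P. Hartman and C. Olech, "On global asymptotic stability of solutions of differential equations," *Trans. Amer. Math. Soc.*, 1962.

[18] S. P. Bhat and D. S. Bernstein, "Arc-length-based Lyapunov tests for convergence and stability with applications to systems having a continuum of equilibria," *Math. Control Signals Syst.*, 2010.

[19] J. M. Ball, "A version of the fundamental theorem for Young measures," in *PDEs and Continuum Models of Phase Transitions*. Springer, 1989.

[20] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[21] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

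[22] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, 1996.
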